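\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Additive Representations and Identification of Memory for Smooth Recursive Preferences with Local Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a recursive utility with local substitution is a time-additive utility in disguise, and whether the preference determines its memory kernel. The setting is deterministic, with a finite horizon, a smooth positive kernel and a smooth aggregator with positive, strictly diminishing marginal felicity. Suppose that the preference has a smooth additive representation in any family of linear stocks of past and future consumption, with weights that are H\"older of order above $1/2$ on each side of the present. Then two stocks suffice. This happens exactly when the preference is of Uzawa's type with a discount rate affine in satisfaction. The memory kernel is unique up to an explicit rank-one perturbation. For analytic time-homogeneous aggregators that are strongly concave in satisfaction at every point, we list all cases in which one stock suffices and all cases in which the kernel is not unique.
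\end{abstract}

\section{Introduction}

A model of intertemporal choice can link different dates in two ways. Current well-being may depend on the utility of what is still to come, or on stocks built up by earlier consumption. Applied work interprets the two links differently, as time preference on the one hand and as durability or habit on the other. It therefore matters whether choices can tell them apart.

The first link is recursive utility, due to Koopmans \cite{K} and Uzawa \cite{Uz} and developed in continuous time by Epstein \cite{E87} and Duffie and Epstein \cite{DE}. The second is used by Hindy, Huang and Kreps \cite{HHK} to make consumption at nearby dates close substitutes. Their agent adds up the felicity of weighted averages of consumption. Bank and Riedel \cite{BR00} solve the consumption problem with one such stock, and Hindy, Huang and Zhu \cite{HHZ} work with two. Shi and Epstein \cite{SE} let a habit stock drive the discount rate.

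Li, Riedel and Yang \cite{LRY} feed a level of satisfaction $Y$ into a general recursive aggregator $f(t,y,u)$; see Li and Riedel \cite{LR} for the case of risk. They solve the Epstein--Zin case and note that it is a monotone transform of an additive utility of the same $Y$. Less obvious coincidences exist. If $dY_t=dC_t-\beta Y_tdt$ with $Y_{0-}=y_0$, and $f(y,u)=-e^{-y}-\beta yu$, then
\[
U_0=-\int_0^T\exp\Big(-Y_t-\beta\int_0^tY_sds\Big)dt=-\int_0^Te^{-y_0-C_t}dt .
\]
This recursive agent is additive in a different stock, and the decay rate $\beta$ has disappeared from her preference. Which preferences of \cite{LRY} could have been obtained without recursion, by choosing other stocks? And is the level of satisfaction a property of the preference at all?

In this paper, we answer both questions for smooth positive kernels and smooth aggregators with $f_y>0>f_{yy}$ along all plans. We allow the additive agent a smooth felicity function of infinitely many stocks, which may look forward as well as backward. We require their weights to be H\"older of order above $1/2$ on each side of the present. Theorem \ref{T1} shows that two stocks are enough whenever any number is, and that this occurs exactly for Uzawa preferences with a discount rate affine in $Y$. Two differential equations for $f$ decide the matter. With Hilbert-valued stocks the theorem fails at H\"older order $1/2$. Theorem \ref{T2} finds all smooth kernels in which a given preference is recursive. There is only one, unless the wealth expansion paths of satisfaction are parallel straight lines near the horizon. For analytic time-homogeneous aggregators with $f_{yy}<0$ everywhere, Theorem \ref{T3} gives complete lists. In particular, the cancellation of $\beta$ above extends to a family with one free function, and to nothing else. When utility is concave, these results are also statements about demand.

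The classical additivity theorems of Koopmans \cite{K} and Gorman \cite{G} take the coordinates as given, whereas here the stocks are unknown. That accumulated discounting can serve as a state variable is well known, see Obstfeld \cite{O}, and this gives the easy direction of Theorem \ref{T1}. The closest uniqueness result we know is that of Rozen \cite{Roz}, who recovers the habit coefficients from choice in an additive discrete-time model. We show exactly how far recursion undermines such an identification in the present setting. The isomorphism of Schroder and Skiadas \cite{SS} removes a linear stock by transforming plans and prices, while we keep both fixed. Haskell \cite{Has} constructs minimal, not necessarily linear, memory states in discrete time. Our main tools are a localized form of L\'evy's Laplacian \cite{Levy} and the Jacobi equation of the calculus of variations.

Section 2 sets up the model and relates preferences to demand. Section 3 treats additive representations. Section 4 treats the kernel, gives the explicit classification and solves an example. Two technical lemmas are proved in the Appendix.

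\section{Problem formulation and observational equivalence}

Fix $T>0$. Let $\cX$ be the set of nonnegative, nondecreasing, right-continuous functions $C$ on $[0,T]$. We identify them with measures, with mass $C_0$ at zero, and use the weak topology. As in \cite{LRY}, satisfaction and utility are given by
\begin{equation}\label{model}
Y^C_t=\eta_t+\int_{[0,t]}\theta_{t,s}dC_s,\qquad U^C_t=\int_t^Tf(s,Y_s^C,U_s^C)ds .
\end{equation}
Smooth means $\cC^\infty$. Subscripts $y,u$ denote partial derivatives. We call $(\eta,\theta,f)$ a \emph{model} if the following holds.

\begin{assumption}\label{a1}
\begin{description}
\item[(i)] The functions $\eta$ on $[0,T]$ and $\theta$ on $\{0\le s\le t\le T\}$ are smooth and strictly positive, and $\theta_{t,t}=1$.
\item[(ii)] $f$ is smooth on $[0,T]\times(0,\infty)\times J$, where $J$ is an open interval containing $0$.
\item[(iii)] For each $C\in\cX$, Equation \eqref{model} has a solution $U^C$ with values in $J$, and $f_y>0>f_{yy}$ at all points $(t,Y^C_t,U^C_t)$.
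\end{description}
\end{assumption}

The condition $\theta_{t,t}=1$ fixes the unit of satisfaction. We ask for more smoothness than \cite{LRY}, but not for joint concavity or global bounds. Gronwall's inequality shows that $U^C$ is unique and depends weakly continuously on $C$.

The set of \emph{regular} plans
\[
\cO=\{C\in\cC^1[0,T]:\ C_0>0,\ \dot C>0\text{ on }[0,T]\}
\]
is an open convex cone in $\cC^1[0,T]$, it is dense in $\cX$, and $C\mapsto U^C$ is smooth on it. For $h\in\cC^1[0,T]$, put
\[
\Theta h(t)=\int_{[0,t]}\theta_{t,s}dh_s=h_t-\int_0^t\partial_s\theta_{t,s}\,h_sds .
\]
Thus $\Theta$ is the identity plus a Volterra operator with smooth kernel, and so is $\Theta^{-1}$. Write $\delta U_t$ and $\delta^2U_t$ for the derivatives of $U_t$ with respect to the path $Y$, and $D$ for derivatives with respect to $C$, so that $DU_t[h]=\delta U_t[\Theta h]$. Let $\Lambda_t=\exp(\int_0^tf_u\,ds)$, where $f$ and its derivatives are evaluated along $(s,Y_s,U_s)$. Differentiating \eqref{model} gives
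\begin{align}
\xi^k_t:=\delta U_t[k]&=\frac1{\Lambda_t}\int_t^T\Lambda_sf_yk_s\,ds,\label{first}\\
\delta^2U_t[k,l]&=\frac1{\Lambda_t}\int_t^T\Lambda_s\big(f_{yy}k_sl_s+f_{yu}(k_s\xi^l_s+l_s\xi^k_s)+f_{uu}\xi^k_s\xi^l_s\big)ds.\label{second}
\end{align}
In particular $DU_0[h]=\int\nabla V(C)\,dh$, where $\nabla V(C)(s)=\int_s^T\Lambda_rf_y\theta_{r,s}dr$ is the utility gradient of \cite{LRY}. These formulas also give the directional derivatives at plans that are not regular.

A \emph{time-additive utility} with stocks in a Banach space $\mathbb B$ is a functional
\begin{equation}\label{add}
A(C)=\int_0^TF(t,Z^C_t)dt,\qquad Z^C_t=\zeta_t+\int_{[0,t]}\vartheta^-_{t,s}dC_s+\int_{(t,T]}\vartheta^+_{t,s}dC_s ,
\end{equation}
whose data satisfy the next assumption. It has $n$ stocks if $\mathbb B=\R^n$. The last integral allows for anticipation in the spirit of Loewenstein \cite{Loe}.

\begin{assumption}\label{a2}
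The $\mathbb B$-valued functions $\zeta$, $\vartheta^-$ and $\vartheta^+$ are continuous on $[0,T]$, $\{s\le t\}$ and $\{s\ge t\}$, respectively. The weights $\vartheta^\pm$ are H\"older in $s$ of some order $\alpha\in(1/2,1]$, uniformly in $t$. The function $F$ and its first four Fr\'echet derivatives in $z$ are continuous on $[0,T]\times\mathbb B$.
\end{assumption}

Such an $A$ is weakly continuous on $\cX$ and of class $\cC^4$ on $\cO$. Two utilities are \emph{equivalent} if they rank all plans alike. If $U_0$ is equivalent to $A$, then by Lemma \ref{ray} we have $A=\phi(U_0)$ on $\cO$, with $\phi$ strictly increasing and of class $\cC^4$. Conversely, such an identity on $\cO$ implies equivalence, by density and continuity. The same holds with the utility of another model in place of $A$.

For concave utilities, equivalence can be read off from optimal plans.

\begin{proposition}\label{demand}
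Let $U_0$ be the utility of a model, and assume that it is concave. Let $\widetilde U$ be the utility of another model, or a time-additive utility that is strictly increasing in consumption. Suppose that, for every continuous price $\psi>0$ and every $w>0$, each maximizer of $U_0$ subject to $\int\psi\,dC\le w$ also maximizes $\widetilde U$ under this constraint. Then $U_0$ and $\widetilde U$ are equivalent.
\end{proposition}

\begin{proof}
Take $C\in\cO$ and $0<t_1<T$, and let $C'=C_{\cdot\wedge t_1}$. The price $\psi_t=\max\{\nabla V(C')(s):t\wedge t_1\le s\le t\}$ is continuous and positive. It dominates $\nabla V(C')$ and equals it on $[0,t_1]$. By concavity, $C'$ maximizes $U_0$ for $w=\int\psi\,dC'$, so it also maximizes $\widetilde U$. For $h\in\cC^1[0,T]$ with $\int_{[0,t_1]}\psi\,dh=0$, the plans $C'+\varepsilon h_{\cdot\wedge t_1}$ are feasible when $|\varepsilon|$ is small. Hence the gradient of $\widetilde U$ at $C'$ is a multiple of $\nabla V(C')$ on $[0,t_1]$. As $t_1\uparrow T$, we have $C'\to C$ in total variation, and both gradients converge uniformly. So $D\widetilde U$ is a multiple of $DU_0$ at $C$. Lemma \ref{ray} gives $\widetilde U=\phi(U_0)$ on $\cO$, and $\phi$ is strictly increasing because both utilities increase strictly along rays.
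\end{proof}

\section{Second order conditions for time-additivity}

Let $\Omega=\{(t,Y^C_t,U^C_t):0<t<T,\ C\in\cO\}$, which is open by Lemma \ref{rate}, and set
\[
m=f_{yyu}/f_{yy}.
\]
We test a utility by moving a little consumption back and forth within a short period. Fix $\chi\in\cC_c^\infty(0,1)$ with $\int\chi^2=1$. For $0<t<T$, put $h^\varepsilon_s=\chi((s-t)/\varepsilon)$ and define, for a functional $H$ on $\cO$,
\[
\mathfrak D_tH=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}D^2H[h^\varepsilon,h^\varepsilon].
\]
This is a localized L\'evy Laplacian \cite{Levy}. Although it is of second order, it obeys a first order chain rule on the functionals that concern us.

\begin{theorem}\label{T1}
Under Assumption \ref{a1}, the following statements are equivalent.
\begin{description}
\item[(a)] $U_0$ is equivalent to a time-additive utility satisfying Assumption \ref{a2}, with stocks in some Banach space.
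\item[(b)] On $\Omega$, we have
\begin{equation}\label{test}
m_y=0,\qquad \partial_tm+\partial_u(f_u-mf)=0 .
\end{equation}
\item[(c)] There are smooth functions $a,b$ on $[0,T]$ and $g$ on $[0,T]\times\R$ such that $U_0$ is equivalent to
\begin{equation}\label{uzawa}
\int_0^T\exp\Big(-\int_0^t(a_s+b_sY^C_s)ds\Big)g(t,Y^C_t)dt .
\end{equation}
\item[(d)] $U_0$ is equivalent to a time-additive utility with two stocks, smooth weights and $\vartheta^+=0$.
\end{description}
\end{theorem}

\begin{proof}
For (c)$\Rightarrow$(d), take the stocks $Y_t$ and $\int_0^t(a_s+b_sY_s)ds$. The implication (d)$\Rightarrow$(a) is trivial.

\medskip
\noindent\textbf{(a)$\Rightarrow$(b).} Write $A=\phi(U_0)$ and $j_s=\vartheta^-_{s,s}-\vartheta^+_{s,s}$. Apply $\mathfrak D_s$ to both sides. By Lemma \ref{levy} below, for every regular plan and $0<s<T$,
\begin{equation}\label{diag}
\phi'(U_0)\Lambda_sf_{yy}(s,Y_s,U_s)=D_z^2F(s,Z_s)[j_s,j_s].
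\end{equation}
Fix $C\in\cO$ and $s$, and consider the regular plans near $C$ that agree with it on $[0,s]$. For these plans $U_0=S(U_s)$, where $S$ is the solution map of $\dot u=-f(r,Y^C_r,u)$ from time $s$ back to time $0$. The variational equation gives
\[
S'(U_s)=\Lambda_s,\qquad \frac{S''}{S'}(U_s)=\Lambda_s\int_0^s\frac{f_{uu}}{\Lambda_r}dr .
\]
So \eqref{diag} reads $N(U_s)=H(Z_s)$, where
\[
N(u)=(\phi\circ S)'(u)\,f_{yy}(s,Y^C_s,u),\qquad H(z)=D_z^2F(s,z)[j_s,j_s],
\]
and both functions are of class $\cC^2$. Now apply $\mathfrak D_t$ with $t>s$. The perturbation does not change the plan on $[0,s]$. Lemma \ref{levy} and $f_{yy}\ne0$ give $N'(U_s)=0$. The values $U_s$ of the plans considered fill a neighborhood of $U^C_s$, so $N$ is constant there. The constant is not zero, since $\phi\circ S$ is strictly increasing. Hence $\phi'(U_0)>0$, and the logarithmic derivative of $N$ yields
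\begin{equation}\label{const}
\frac{\phi''}{\phi'}(U_0)+\int_0^s\frac{f_{uu}}{\Lambda_r}dr+\frac{m(s,Y_s,U_s)}{\Lambda_s}=0 .
\end{equation}
This holds for all $C\in\cO$ and all $s\in(0,T)$. Differentiating in $s$, we obtain
\[
f_{uu}+\partial_tm-m_uf-mf_u+m_y\dot Y_s=0 .
\]
Lemma \ref{rate}(2) separates the last term from the others, which proves \eqref{test}.

\medskip
\noindent\textbf{(b)$\Rightarrow$(c).} The functional $C\mapsto m(t,Y_t,U_t)$ has derivative $m_uDU_t$. By Lemma \ref{ray}, $m$ is a function of $(t,u)$ alone on $\Omega$.

We next construct a new utility scale. Let $\bar C_t=1+t$, let $Y^\lambda=\eta+\lambda\Theta\bar C$, and let $U^\lambda$ be the corresponding utility. These are smooth in $(t,\lambda)\in[0,T]\times(-\lambda_0,\infty)$ for some $\lambda_0>0$, and $f_{yy}<0$ along them if $\lambda_0$ is small. On the same set, define the smooth functions
\[
p(t,\lambda)=\exp\Big(-\int_1^\lambda m(t,Y^\nu_t,U^\nu_t)\,\partial_\nu U^\nu_t\,d\nu\Big),\qquad W(t,\lambda)=\int_1^\lambda p(t,\nu)\,\partial_\nu U^\nu_t\,d\nu .
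\]
By Lemma \ref{ray}, the formula $v(t,U^\lambda_t)=W(t,\lambda)$ for $t<T$ and $\lambda>0$ defines a smooth function at all pairs $(t,U^C_t)$ with $t<T$ and $C\in\cO$. It satisfies $v_u=p>0$ and $\partial_u\log v_u=-m$. On $\Omega$, put
\[
\hat f=v_uf-\partial_tv,\qquad \rho=-\hat f_u/v_u=-f_u+mf+\partial_t\log v_u .
\]
Then $\rho_u=0$ by \eqref{test}, and $\rho_{yy}=-f_{yyu}+mf_{yy}=0$. By Lemma \ref{rate}(1), it follows that $\rho=a_t+b_ty$. Since $\partial_u(\hat f+\rho v)=0$, we also have $\hat f=g(t,y)-\rho v$ for some function $g$. Therefore, along every regular plan,
\begin{equation}\label{lin}
-\frac{d}{dt}v(t,U_t)=g(t,Y_t)-(a_t+b_tY_t)v(t,U_t),\qquad 0<t<T .
\end{equation}

It remains to check the boundary behavior. Along $\lambda=1$ we have $v_u=1$, hence $\partial_t\log v_u=-mf$. Thus $a_t+b_tY^1_t=-f_u$ and $b_t=mf_y-f_{yu}$, both evaluated at $(t,Y^1_t,U^1_t)$. So $a$ and $b$ are smooth on $[0,T]$. Moreover,
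\[
g(t,Y^\lambda_t)=-\partial_tW(t,\lambda)+(a_t+b_tY^\lambda_t)W(t,\lambda).
\]
As $\Theta\bar C>0$, this formula extends $g$ smoothly to a neighborhood of $\{y\ge\eta_t\}$ in $[0,T]\times\R$. A cutoff extends it to the whole strip. Finally, for $C\in\cO$ choose $\lambda_1,\lambda_2>0$ such that $C-\lambda_1\bar C$ and $\lambda_2\bar C-C$ are regular. Then $W(t,\lambda_1)\le v(t,U^C_t)\le W(t,\lambda_2)$, and both bounds tend to $0$ as $t\uparrow T$. Solving \eqref{lin} shows that $v(0,U^C_0)$ equals \eqref{uzawa}.
\end{proof}

The proof used the following computation.

\begin{lemma}\label{levy}
Let $0\le s<t<T$, and let $N$ on an interval and $H$ on $\mathbb B$ be of class $\cC^2$. At every regular plan,
\[
\mathfrak D_tN(U_s)=N'(U_s)\frac{\Lambda_t}{\Lambda_s}f_{yy}(t,Y_t,U_t),\qquad \mathfrak D_tH(Z_s)=0,\qquad \mathfrak D_tA=D_z^2F(t,Z_t)[j_t,j_t].
\]
\end{lemma}

\begin{proof}
Uniformly on $[0,T]$, we have $\Theta h^\varepsilon=h^\varepsilon+O(\varepsilon)$, and hence $\xi^{\Theta h^\varepsilon}=O(\varepsilon)$. By \eqref{first} and \eqref{second},
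\[
DU_s[h^\varepsilon]=O(\varepsilon),\qquad D^2U_s[h^\varepsilon,h^\varepsilon]=\frac1{\Lambda_s}\int_t^{t+\varepsilon}\Lambda_rf_{yy}\,(h^\varepsilon_r)^2dr+O(\varepsilon^2).
\]
This gives the first formula. The measure $dh^\varepsilon$ lives on $[t,t+\varepsilon]$, has total mass zero, and has a total variation independent of $\varepsilon$. The H\"older condition therefore gives
\[
DZ_r[h^\varepsilon]=j_rh^\varepsilon_r+O(\varepsilon^\alpha),\qquad\text{uniformly in }r\in[0,T].
\]
So the second derivative of $H(Z_s)$ is $O(\varepsilon^{2\alpha})$, while
\[
D^2A[h^\varepsilon,h^\varepsilon]=\int_t^{t+\varepsilon}D_z^2F(r,Z_r)[j_r,j_r](h^\varepsilon_r)^2dr+O(\varepsilon^{1+\alpha}+\varepsilon^{2\alpha}).
\]
Since $\alpha>1/2$, the other two formulas follow.
\end{proof}

\begin{remark}
For $f=g(y)-\varphi(u)$ we have $m=0$, and \eqref{test} says that $\varphi''=0$. Any curvature of $\varphi$ at attained utilities thus rules out every additive representation of the above kind. The Epstein--Zin aggregator has the form $g(y)|u|^\nu-cu$. It is singular at $u=0$ and is not covered by Assumption \ref{a1}. It does satisfy \eqref{test}, with $m=\nu/u$, in agreement with the observation in \cite{LRY}.
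\end{remark}

\begin{remark}
The condition $\alpha>1/2$ cannot be replaced by $\alpha=1/2$. Take $\beta\ge0$, $\eta_t=e^{-\beta t}$, $\theta_{t,s}=e^{-\beta(t-s)}$ and $f=-e^{-y}-(2+\beta y+y^2/2)u$. Since $Y_s+\beta\int_t^sY_rdr\ge Y_t$ for $s\ge t$, we have $-e^{-Y_t}/2\le U_t\le0$, and Assumption \ref{a1} follows. Here $m=1/(e^{-y}+u)$ violates \eqref{test}. Nevertheless, $U_0$ has the form \eqref{add} with
\[
Z_t=(Y_t,Y1_{[0,t]})\in\R\times L^2[0,T],\qquad F(t,y,z)=-\exp\big(-y-2t-\beta\langle z,1\rangle-\|z\|^2/2\big),
\]
and the weights are H\"older of order $1/2$.
\end{remark}

\section{Identification of the level of satisfaction}

We now ask whether a preference can be recursive in two different levels of satisfaction. Let $\tilde\theta$ be a smooth kernel with $\tilde\theta_{t,t}=1$, and let $\widetilde\Theta$ be its operator. We say that the preference of a model is \emph{recursive in $\tilde\theta$} if, for all $t\in(0,T)$ and $C,C'\in\cO$,
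\[
\widetilde\Theta C=\widetilde\Theta C'\text{ on }[t,T]\quad\Longrightarrow\quad \nabla V(C)\text{ and }\nabla V(C')\text{ are proportional on }[t,T].
\]
In words, future marginal rates of substitution depend only on future satisfaction, as measured by $\tilde\theta$. This is an ordinal property. It holds for $\tilde\theta=\theta$ by the formula for $\nabla V$. Hence it holds for the kernel of every equivalent model.

\subsection{The set of all kernels}

For $C\in\cO$, consider the Jacobi system
\begin{equation}\label{jacobi}
f_{yy}E+f_{yu}\xi=f_y\pi,\qquad \dot\xi=-f_yE-f_u\xi,\qquad \dot\pi=-f_{yu}E-f_{uu}\xi,\qquad \xi_T=0 .
\end{equation}
Eliminating $E$ leaves a linear differential equation for $(\xi,\pi)$. A solution on any interval $[t,T]$ is thus determined by $\pi_T$, or equivalently by $E_T$. Let $(E^C,\xi^C,\pi^C)$ be the solution with $E^C_T=1$. By Lemma \ref{engel} below, $E^C$ is the direction in which satisfaction can move without changing marginal rates of substitution. It is the direction of the wealth expansion path.

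Let $\tau\in[0,T]$ be the smallest time such that the restriction of $E^C$ to $[\tau,T]$ does not depend on $C\in\cO$. Write $E=E^{\bar C}$ with $\bar C_t=1+t$; this is a smooth function.

\begin{theorem}\label{T2}
Under Assumption \ref{a1}, the preference is recursive in $\tilde\theta$ if and only if
\begin{equation}\label{rankone}
\theta_{t,s}=\tilde\theta_{t,s}+E_t\int_s^t\mu_r\tilde\theta_{r,s}dr,\qquad 0\le s\le t\le T,
\end{equation}
for a smooth function $\mu$ on $[0,T]$ that vanishes on $[0,\tau)$. In particular, $\theta$ is the only such kernel if and only if $\tau=T$.
\end{theorem}

\begin{proof}
Write $\Theta\widetilde\Theta^{-1}=I+R$, where $R$ is a Volterra operator with smooth kernel $R_{t,s}$. Then \eqref{rankone} means that $R_{t,s}=E_t\mu_s$. Note also that the gradients at two regular plans are proportional on $[t,T]$ exactly when their functionals $\delta U_t$ are proportional. Indeed,
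\[
\nabla V(s)=\Lambda_t\,\delta U_t[\theta_{\cdot,s}1_{[s,T]}]\ \text{ for }s\ge t,\qquad \Lambda_t\,\delta U_t[l]=\int_t^T\nabla V\,d(\Theta^{-1}l)\ \text{ for }l\in\cC^\infty_c(t,T).
\]

We begin with necessity. Take $C\in\cO$ and $q\in\cC_c^\infty(0,t)$, and consider $C+\varepsilon\widetilde\Theta^{-1}q$. On $[t,T]$, the path $\widetilde\Theta C$ is unchanged and $Y$ changes by $\varepsilon Rq$. By hypothesis, $\delta U_t$ changes only by a scalar factor. Differentiating at $\varepsilon=0$ shows that $\delta^2U_t[Rq,\cdot]$ is a multiple of $\delta U_t$. By Lemma \ref{engel},
\[
\int_0^t\big(R_{r,s}-E^C_rR_{T,s}\big)q_sds=0,\qquad r\in[t,T].
\]
As $q$ and $t$ are arbitrary, $R_{r,s}=E^C_r\mu_s$ for all $s\le r$ and all $C\in\cO$, where $\mu_s=R_{T,s}$. If $\mu_s\ne0$, then $E^C$ is independent of $C$ on $[s,T]$, so $s\ge\tau$.

For sufficiency, suppose that $q=\widetilde\Theta(C'-C)$ vanishes on $[t,T]$. Along the segment $C^\varepsilon=C+\varepsilon(C'-C)$, the path $Y$ on $[t,T]$ moves in the direction $cE$, where $c=\int_0^t\mu_sq_sds$. If $t\le\tau$, then $c=0$ and $\delta U_t$ is constant. If $t>\tau$, then $E=E^{C^\varepsilon}$ on $[t,T]$, and Lemma \ref{engel} gives $\frac{d}{d\varepsilon}\delta U_t=c\,\pi^{C^\varepsilon}_t\delta U_t$. So $\delta U_t$ changes by a scalar factor.

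The last claim follows because the Volterra equation \eqref{rankone} has a smooth solution $\tilde\theta$ for every $\mu$, which differs from $\theta$ when $\mu\ne0$.
\end{proof}

\begin{lemma}\label{engel}
Let $C\in\cO$, $t<T$, and let $k$ be continuous on $[t,T]$. Then $\delta^2U_t[k,\cdot]$ is a multiple of $\delta U_t$ if and only if $k=k_TE^C$ on $[t,T]$. In that case the multiple is $k_T\pi^C_t$.
\end{lemma}

\begin{proof}
Insert \eqref{first} for $\xi^l$ in \eqref{second} and use Fubini's theorem:
\[
\Lambda_t\,\delta^2U_t[k,l]=\int_t^T\Lambda_sl_s\Big(f_{yy}k_s+f_{yu}\xi^k_s+f_y\int_t^s(f_{yu}k_r+f_{uu}\xi^k_r)dr\Big)ds .
\]
Thus $\delta^2U_t[k,\cdot]=c\,\delta U_t$ if and only if $f_{yy}k+f_{yu}\xi^k=f_y\pi$ with $\pi_s=c-\int_t^s(f_{yu}k+f_{uu}\xi^k)dr$. This says that $(k,\xi^k,\pi)$ solves \eqref{jacobi} on $[t,T]$ with $\pi_t=c$.
\end{proof}

The case $\tau<T$ forces a symmetry on the aggregator. Let $\sigma=-f_y/f_{yy}$.

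\begin{lemma}\label{sym}
Suppose that $\tau<T$. There is a smooth function $\Xi$ such that $\xi^C_t=\Xi(t,U^C_t)$ and $\pi^C_t=\Xi_u(t,U^C_t)$ for all $C\in\cO$ and $\tau<t<T$. On $\Omega\cap\{t>\tau\}$, it satisfies
\begin{gather}
Ef_{yy}+\Xi f_{yu}=\Xi_uf_y,\qquad \partial_t\Xi-f\Xi_u+f_u\Xi+Ef_y=0,\label{s1}\\
E\sigma_y+\Xi\sigma_u=0.\label{s2}
\end{gather}
\end{lemma}

\begin{proof}
For $t>\tau$ we have $\xi^C_t=\delta U_t[E]$ with a fixed function $E$. By Lemma \ref{engel}, its derivative with respect to $C$ is $\pi^C_tDU_t$. Lemma \ref{ray} provides $\Xi$, which is jointly smooth because it can be computed along the ray $\lambda\bar C$. The first two equations of \eqref{jacobi} become \eqref{s1}. Dividing the first equation of \eqref{s1} by $f_y$ and differentiating in $y$ gives \eqref{s2}.
\end{proof}

\begin{corollary}\label{cara}
Under Assumption \ref{a1}, suppose that $\sigma(T,\cdot,0)$ is not constant on $(\eta_T,\infty)$. Then every equivalent model has the kernel $\theta$.
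\end{corollary}

\begin{proof}
If $\tau<T$, let $t\uparrow T$ in \eqref{s2} along a regular plan. We get $\sigma_y(T,Y^C_T,0)=0$, and $Y^C_T$ takes every value above $\eta_T$. Hence $\tau=T$, and Theorem \ref{T2} applies.
\end{proof}

\subsection{Explicit classification for time-homogeneous aggregators}

Theorem \ref{T2} is ordinal: it does not assert that each kernel \eqref{rankone} carries a model in the sense of Assumption \ref{a1}. Under the next assumption we can decide when a second model exists, and also when a single additive stock suffices.

\begin{assumption}\label{a3}
The aggregator $f=f(y,u)$ does not depend on time. It is real-analytic, and $f_{yy}<0$ on all of $(0,\infty)\times J$.
\end{assumption}

We write $f\sim\hat f$ if $\hat f(y,v(u))=v'(u)f(y,u)$ for an analytic function $v$ with $v(0)=0$ and $v'>0$, defined on an open subinterval of $J$ that contains all values $U^C_t$. This is the usual change of utility scale \cite{DE}. It replaces $U$ by $v(U)$ and preserves the preference and Assumptions \ref{a1} and \ref{a3}. Below, $a,b,c,\kappa$ and $\gamma>0$ are constants, and $g$ and $G$ are analytic on $(0,\infty)$ and $\R$, respectively.

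\begin{theorem}\label{T3}
Let Assumptions \ref{a1} and \ref{a3} hold.
\begin{description}
\item[(1)] $U_0$ is equivalent to a time-additive utility satisfying Assumption \ref{a2} if and only if
\[
f\sim g(y)-(a+by)u .
\]
\item[(2)] It is equivalent to such a utility with one stock if and only if
\[
f\sim g(y)-au\qquad\text{or}\qquad f\sim-e^{-\gamma y}-(a+by)u .
\]
\item[(3)] There is an equivalent model, not necessarily time-homogeneous, with a different kernel if and only if
\begin{equation}\label{family}
f\sim e^{-\gamma y}G(ue^{\gamma y})-\gamma\kappa yu\qquad\text{or}\qquad f\sim c-e^{-\gamma y}-au .
\end{equation}
\end{description}
\end{theorem}

\begin{proof}
\textbf{(1)} Sufficiency follows from Theorem \ref{T1}. Conversely, \eqref{test} extends from $\Omega$ to the whole domain by analyticity. So $m=m(u)$. With $v'(u)=\exp(-\int_0^um)$, we get $\partial_v\hat f=f_u-mf$. This does not depend on $u$, and its second derivative in $y$ vanishes.

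\medskip
\noindent\textbf{(2)} For sufficiency, use the stock $Y_t$ in the first case and $\gamma Y_t+b\int_0^tY_sds$ in the second. For necessity, by (1) we may assume that $f=g(y)-(a+by)u$ with $b\ne0$. Put $B_t=\int_0^t(a+bY_s)ds$. Equation \eqref{const} gives $\phi''=0$, so we may assume that $A=U_0$. Then \eqref{diag} becomes
\begin{equation}\label{one}
e^{-B_t}g''(Y_t)=j_t^2F_{zz}(t,Z_t),\qquad 0<t<T,
\end{equation}
and in particular $j_t\ne0$. Taking logarithmic derivatives, we see that all the functionals
\[
h\mapsto\frac{g'''}{g''}(Y^C_t)\,\Theta h(t)-b\int_0^t\Theta h(s)ds,\qquad C\in\cO,
\]
are multiples of the single functional $DZ_t$. Evaluation at $t$ and integration over $[0,t]$ are linearly independent, and $b\ne0$. Hence $g'''/g''$ is a constant $-\gamma$, and $DZ_t=c_tDX_t$ for some number $c_t$, where $X_t=\gamma Y_t+B_t$. Comparing the jumps of the weights at $s=t$ gives $j_t=c_t\gamma$, so $\gamma\ne0$. Thus $g=-ce^{-\gamma y}+py+q$ with $c>0$. Since $g'=f_y(\cdot,0)>0$ on $(\eta_T,\infty)$, we have $\gamma>0$. By \eqref{one},
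\[
D^2A[h,h]=\int_0^TF_{zz}(t,Z_t)\,c_t^2\,(DX_t[h])^2dt=-c\int_0^Te^{-X_t}(DX_t[h])^2dt .
\]
This is the second derivative of $-c\int_0^Te^{-X_t}dt$. The rest of $U_0$, namely
\[
\int_0^Te^{-B_t}(pY_t+q)dt=\frac pb\big(1-e^{-B_T}\big)+\Big(q-\frac{ap}b\Big)\int_0^Te^{-B_t}dt,
\]
must therefore have zero second derivative. Perturbing $Y$ by a nonzero function with integral zero gives $q=ap/b$. Perturbing it by a constant then gives $p=0$, so $q=0$. Finally, rescale $u$ to make $c=1$.

\medskip
\noindent\textbf{(3)} In the second form in \eqref{family}, the constant $c$ does not affect the preference. For $c=0$, this is the first form with $G(q)=-1-aq$ and $\kappa=0$. So sufficiency follows from Proposition \ref{trade} below.

For necessity, Theorem \ref{T2} gives $\tau<T$. We apply Lemma \ref{sym} on $\Omega'=\Omega\cap\{t>\tau'\}$, where $\tau'\in(\tau,T)$ is such that $E>0$ on $[\tau',T]$. Note that $\sigma$ is analytic on the whole domain.

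\textbf{Case 1:} $\sigma_u\not\equiv0$. Choose an open box in $\Omega'$ on which $\sigma_u\ne0$. By \eqref{s2}, $\Xi/E=-\sigma_y/\sigma_u$ there. The left side does not depend on $y$ and the right side does not depend on $t$, so both equal an analytic function $\omega(u)$. The first equation in \eqref{s1} becomes
\begin{equation}\label{omega}
f_y\omega'=f_{yy}+f_{yu}\omega ,
\end{equation}
and by analyticity it holds for all $y>0$. For each $u\in J$ there is a $y$ with $f_y(y,u)\ne0$, because $f_{yy}<0$. The linear equation \eqref{omega} therefore continues $\omega$ analytically to all of $J$, and \eqref{omega} remains valid. By \eqref{omega}, $\omega\not\equiv0$. The second equation in \eqref{s1} then shows that $\dot E/E$ is a constant $-\kappa$ on the box. By analyticity, on $(0,\infty)\times J$,
\begin{equation}\label{pde}
f_y+\omega f_u-\omega'f=\kappa\omega,\qquad \sigma_y+\omega\sigma_u=0 .
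\end{equation}
Together with \eqref{s2}, this gives $(\Xi-E\omega)\sigma_u=0$ on $\Omega'$. Hence $\Xi=E\omega$ on $\Omega'$. Letting $t\uparrow T$ along a plan yields $\omega(0)=0$.

By \eqref{omega}, $\omega'<0$ at every zero of $\omega$ that is a value of some $U^C$. In particular, $\gamma:=-\omega'(0)>0$. A zero adjacent to $0$ has $\omega'\ge0$ and so is never attained. All paths $U^C$ therefore stay in the largest open interval $J_0\subset J$ that contains $0$ and no other zero of $\omega$. On $J_0$, the function
\[
v(u)=u\exp\Big(-\int_0^u\Big(\frac\gamma{\omega(z)}+\frac1z\Big)dz\Big)
\]
is analytic, with $\omega v'=-\gamma v$ and $v'>0$. In this scale, the first equation in \eqref{pde} becomes
\[
\hat f_y+\gamma\hat f-\gamma v\,\partial_v\hat f=-\gamma\kappa v .
\]
Hence $e^{\gamma y}(\hat f+\gamma\kappa yv)$ is constant along each curve $ve^{\gamma y}=q$. For every $q\in\R$, this curve meets the domain in a nonempty connected set. Calling the constant $G(q)$, we obtain the first form in \eqref{family}.

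\textbf{Case 2:} $\sigma_u\equiv0$. Then \eqref{s2} shows that $\sigma$ is a positive constant $1/\gamma$. So $f=Q(u)-P(u)e^{-\gamma y}$ with $P>0$. After the change of scale $v'=1/P$, we may assume that $P=1$. Now \eqref{s1} gives $\Xi_u=-\gamma E$, that is, $\Xi=-\gamma E_t(u-u_0(t))$ for some $u_0(t)$. Since $\xi^C_T=U^C_T=0$, we have $u_0(t)\to0$ as $t\uparrow T$. The third equation of \eqref{jacobi} reads
\[
Q''(u)\big(u-u_0(t)\big)=-\dot E_t/E_t .
\]
For each $t\in(\tau',T)$, this holds on an open interval of values $u$, and hence on $J$. For $t$ near $T$, we may take $u=u_0(t)$ and get $\dot E_t=0$. Thus $Q''\equiv0$, which is the second form in \eqref{family}.
\end{proof}

The next result shows how memory is traded against discounting in the exceptional family.

\begin{proposition}\label{trade}
Let $f^\kappa(y,u)=e^{-\gamma y}G(ue^{\gamma y})-\gamma\kappa yu$, and let $(\eta,\theta,f^\kappa)$ be a model. For $\tilde\kappa>\kappa$, define $\tilde\eta$ and $\tilde\theta$ as the data of
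\[
\widetilde Y_t=Y_t-(\tilde\kappa-\kappa)\int_0^te^{-\tilde\kappa(t-s)}Y_sds .
\]
Then $\tilde\theta\ne\theta$. If $\tilde\eta$ and $\tilde\theta$ are positive, as they are for $\tilde\kappa$ near $\kappa$, then $(\tilde\eta,\tilde\theta,f^{\tilde\kappa})$ is a model with $J=\R$ and $\widetilde U_0=U_0$.
\end{proposition}

\begin{proof}
We have $\theta_{t,s}-\tilde\theta_{t,s}=(\tilde\kappa-\kappa)\int_s^te^{-\tilde\kappa(t-r)}\theta_{r,s}dr>0$ for $s<t$. The difference $Y-\widetilde Y$ starts at zero and has derivative $\tilde\kappa\widetilde Y-\kappa Y$. Put $\widetilde U_t=U_te^{\gamma(Y_t-\widetilde Y_t)}$. Then $\widetilde U_0=U_0$, $\widetilde U_T=0$, and $q:=Ue^{\gamma Y}=\widetilde Ue^{\gamma\widetilde Y}$. The product rule gives
\[
-\frac d{dt}\widetilde U_t=e^{-\gamma\widetilde Y_t}G(q_t)-\gamma\tilde\kappa\widetilde Y_t\widetilde U_t=f^{\tilde\kappa}(\widetilde Y_t,\widetilde U_t).
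\]
It remains to check the signs in Assumption \ref{a1}(iii). We compute
\[
f^\kappa_y=\gamma e^{-\gamma y}(qG'-G-\kappa q),\qquad f^\kappa_{yy}=\gamma^2e^{-\gamma y}(G-qG'+q^2G'').
\]
The sign of the second derivative depends on $q$ only. At time $T$ it gives $G(0)<0$. Hence $f^\kappa(\cdot,0)<0$, and so $U\le0$ and $q\le0$. Raising $\kappa$ therefore preserves the sign of the first derivative.
\end{proof}

\begin{corollary}\label{beta}
Let Assumptions \ref{a1} and \ref{a3} hold with $\eta_t=y_0e^{-\beta t}$ and $\theta_{t,s}=e^{-\beta(t-s)}$, where $\beta>0$. There is an equivalent model whose kernel is exponential with a different rate if and only if
\[
f\sim e^{-\gamma y}G(ue^{\gamma y})-\gamma\beta yu .
\]
In that case, every rate $\tilde\beta>\beta$ occurs.
\end{corollary}

\begin{proof}
For two exponential kernels, $R_{t,s}=(\tilde\beta-\beta)e^{-\beta(t-s)}$. Theorem \ref{T2} gives $\tau=0$ and $\dot E/E=-\beta$. This excludes Case 2 in the proof of Theorem \ref{T3}, and it gives $\kappa=\beta$ in Case 1. Conversely, apply Proposition \ref{trade} with $\kappa=\beta$ and $\tilde\kappa=\tilde\beta$. It yields $\tilde\eta_t=y_0e^{-\tilde\beta t}$ and $\tilde\theta_{t,s}=e^{-\tilde\beta(t-s)}$.
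\end{proof}

\begin{remark}
For the aggregators in \eqref{family}, $f_y(\cdot,0)$ is an exponential function and is bounded near zero. Under Assumptions \ref{a1} and \ref{a3}, the Inada condition $f_y(0+,0)=\infty$, which is imposed in Section 4 of \cite{LRY}, therefore guarantees that the kernel is identified.
\end{remark}

\subsection{An explicit solution without an additive counterpart}

We close with a concave preference that has no additive representation satisfying Assumption \ref{a2} and leaves $\beta$ undetermined. For $\beta\ge0$, take $\eta_t=y_0e^{-\beta t}$ with $y_0>0$, $\theta_{t,s}=e^{-\beta(t-s)}$ and
\[
f(y,u)=-e^{-y}(1+ue^y)^2-\beta yu .
\]
By Proposition \ref{trade}, it is enough to treat $\beta=0$, where $Y=y_0+C$ is nondecreasing. Put $Q_t=U_te^{Y_t}$. Suppose that the solution exists on $[t,T]$ with $Q>-1$. Then $P_s=U_se^{Y_t}$ satisfies $Q_s\le P_s\le0$ and $\dot P_s\le(1+P_s)^2$ on $[t,T]$. This gives $1+Q_t\ge1/(1+T)$. So the solution continues back to time $0$, with $-1<Q\le0$. Along it,
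\[
f_y=e^{-y}(1-Q^2)>0,\qquad f_{yy}=-e^{-y}(1+Q^2)<0,\qquad f_{yy}f_{uu}-f_{yu}^2=2(1-Q^2)>0 .
\]
Thus we have a model, and $U_0$ is concave by \eqref{second}. The function $m=2ue^y/(e^{-y}+u^2e^y)$ violates \eqref{test}, so Theorem \ref{T1} rules out an additive representation.

Let $\psi_t=e^{-rt}$ with $r>0$. Let $q^*\in(-1,0)$ solve $1/q-q=-r$, and assume that $t_1=T+q^*/(1+q^*)$ is positive. We claim that it is optimal, for every $\beta\ge0$, to consume at the constant rate
\[
c^*=-(1+q^*)^2/q^*=\sqrt{r^2+4}-2
\]
on an interval $[t_0,t_1]$, with an initial gulp allowed only if $t_0=0$. The budget determines $t_0$ and the gulp. Indeed, $\dot Q=(1+Q)^2+cQ$ when the consumption rate is $c$. Hence $Q<q^*$ before $t_0$, $Q=q^*$ on $[t_0,t_1]$, and $Q>q^*$ afterwards. Since $f_y=uf_u-f$, we have $\nabla V(t)=-\Lambda_tU_t$ and
\[
\frac d{dt}\log\big(e^{rt}\nabla V(t)\big)=r+\frac1{Q_t}-Q_t,\qquad t<T .
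\]
So $\nabla V/\psi$ attains its maximum exactly on $[t_0,t_1]$. These are the Kuhn--Tucker conditions of \cite{BR00,LRY}, and they are sufficient by concavity.

\appendix
\section{Appendix}

We collect here two facts about regular plans, both under Assumption \ref{a1}.

\begin{lemma}\label{ray}
Fix $t<T$ and let $I_t=\{U^C_t:C\in\cO\}$. For every $\bar C\in\cO$, the map $\lambda\mapsto U^{\lambda\bar C}_t$ is an increasing diffeomorphism from $(0,\infty)$ onto $I_t$. If $H:\cO\to\R$ is of class $\cC^n$, $n\ge1$, and $DH$ is everywhere a multiple of $DU_t$, then $H=\phi(U_t)$ with $\phi$ of class $\cC^n$ on $I_t$.
\end{lemma}

\begin{proof}
By \eqref{first}, $DU_t[h]>0$ for $h\in\cO$. Given $C\in\cO$, we have $C-\lambda\bar C\in\cO$ for small $\lambda$ and $\lambda\bar C-C\in\cO$ for large $\lambda$. This proves the first claim.

Let $C^0,C^1\in\cO$ have the same value $u$ of $U_t$, and let $C^\varepsilon$ be the segment joining them. There is a unique $\lambda(\varepsilon)>0$ such that $\lambda(\varepsilon)C^\varepsilon$ also has the value $u$. By the implicit function theorem, these plans form a smooth curve from $C^0$ to $C^1$. The derivative of $H$ along it is zero, so $H=\phi(U_t)$. The regularity of $\phi$ is read off along one ray.
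\end{proof}

\begin{lemma}\label{rate}
\begin{description}
\item[(1)] The set $\Omega$ is open. For $0<t<T$, the set $\{u:(t,y,u)\in\Omega\}$ is an interval, and it is nonempty exactly when $y>\eta_t$.
\item[(2)] Let $0<t<T$, and let $P,Q:\cO\to\R$ be continuous under uniform convergence of plans. If $P(C)+Q(C)\dot Y^C_t=0$ for all $C\in\cO$, then $P=Q=0$.
\end{description}
\end{lemma}

\begin{proof}
(1) Take a nonzero $l\ge0$ in $\cC_c^\infty(t,T)$. The direction $\Theta^{-1}l$ changes $U_t$ but not $Y_t$, and the direction $\Theta^{-1}1$ changes $Y_t$. The inverse function theorem shows that $\Omega$ is open. The set in question is the continuous image of the convex set $\{C\in\cO:Y^C_t=y\}$. Finally, $Y^C_t>\eta_t$ on $\cO$, and every value above $\eta_t$ occurs along a ray.

(2) For small $\varepsilon>0$ and large $n$, the plans $C^n_s=C_s+\varepsilon n^{-1}\sin(n(s-t))$ are regular. They converge uniformly to $C$, while $\dot Y^{C^n}_t\to\dot Y^C_t+\varepsilon$. Hence $\varepsilon Q(C)=0$, and then $P(C)=0$.
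\end{proof}

\begin{thebibliography}{99}
\bibitem{BR00} P. Bank and F. Riedel, Non-time additive utility optimization -- the case of certainty, J. Math. Econom. 33 (2000), 271--290.
\bibitem{DE} D. Duffie and L. G. Epstein, Stochastic differential utility, Econometrica 60 (1992), 353--394.
\bibitem{E87} L. G. Epstein, The global stability of efficient intertemporal allocations, Econometrica 55 (1987), 329--355.
\bibitem{G} W. M. Gorman, The structure of utility functions, Rev. Econom. Stud. 35 (1968), 367--390.
\bibitem{Has} W. B. Haskell, History-dependent recursive preferences in Markov decision processes, arXiv:2607.16538 (2026).
\bibitem{HHK} A. Hindy, C.-F. Huang and D. Kreps, On intertemporal preferences in continuous time: the case of certainty, J. Math. Econom. 21 (1992), 401--440.
\bibitem{HHZ} A. Hindy, C.-F. Huang and S. H. Zhu, Optimal consumption and portfolio rules with durability and habit formation, J. Econom. Dynam. Control 21 (1997), 525--550.
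\bibitem{K} T. C. Koopmans, Stationary ordinal utility and impatience, Econometrica 28 (1960), 287--309.
\bibitem{Levy} P. L\'evy, Probl\`emes concrets d'analyse fonctionnelle, Gauthier-Villars, Paris, 1951.
\bibitem{LR} H. Li and F. Riedel, Optimal consumption for recursive preferences with local substitution under risk, arXiv:2409.07799 (2024).
\bibitem{LRY} H. Li, F. Riedel and S. Yang, Optimal consumption for recursive preferences with local substitution -- the case of certainty, arXiv:2211.07801 (2022).
\bibitem{Loe} G. Loewenstein, Anticipation and the valuation of delayed consumption, Econom. J. 97 (1987), 666--684.
\bibitem{O} M. Obstfeld, Intertemporal dependence, impatience, and dynamics, J. Monetary Econom. 26 (1990), 45--75.
\bibitem{Roz} K. Rozen, Foundations of intrinsic habit formation, Econometrica 78 (2010), 1341--1373.
\bibitem{SS} M. Schroder and C. Skiadas, An isomorphism between asset pricing models with and without linear habit formation, Rev. Financ. Stud. 15 (2002), 1189--1221.
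\bibitem{SE} S. Shi and L. G. Epstein, Habits and time preference, Internat. Econom. Rev. 34 (1993), 61--84.
\bibitem{Uz} H. Uzawa, Time preference, the consumption function, and optimum asset holdings, in: J. N. Wolfe (ed.), Value, Capital and Growth, Edinburgh University Press, 1968, 485--504.
\end{thebibliography}

\end{document}
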